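\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{booktabs}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\title{Nearly Linear Query Complexity for Zeroth-Order Lipschitz Convex Optimization in Every Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-point methods minimize a Lipschitz convex function of $d$ variables to relative accuracy $\epsilon$ with $\mathcal{O}(d/\epsilon^2)$ function values, if the Lipschitz constant and the diameter of the feasible set are measured in the Euclidean norm. For a general norm, the known bounds are quadratic in $d$ even at constant accuracy. We prove that $d^{1+o(1)}\epsilon^{-2}\operatorname{polylog}(2/\epsilon)$ values suffice for every norm and every known compact convex feasible set. The algorithm is randomized, queries only feasible points, and tolerates polynomially small errors in the values. For each norm, the bound is optimal up to a factor $d^{o(1)}$ in the worst case over feasible sets, when $\epsilon$ lies between $d^{-1/2}$ and a small constant. We count queries only and give no bound on computation. The main tool is a new concentration inequality: if the inner product of two independent subgaussian vectors in $\R^d$ is bounded by $K$ in absolute value, then it has Gaussian tails with variance proxy $Kd^{o(1)}$.
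\end{abstract}

\section{Introduction}

In feedback-based optimization, an operator applies a decision to a physical system and observes the resulting cost. Demand response is an example: an aggregator adjusts many loads and measures their effect on a grid for which it has no model. Each measurement takes time and must be made at a feasible operating point. Since the number $d$ of decision variables is large, it matters whether the number of measurements grows like $d$ or like $d^2$.

Jin, Tang and Song~\cite{jin} studied this setting for smooth objectives. They obtained the complexity $\mathcal{O}(d/\epsilon^2)$ on general convex sets and $\mathcal{O}(d/\epsilon)$ on boxes, and drew attention to the effect of the feasible set on zeroth-order methods. The feasible set also affects the dependence on $d$. Their bound for general sets, like other two-point bounds, contains the squared product of a Euclidean Lipschitz constant and a Euclidean radius, and this factor can itself be of order $d$. For instance, a cost on $[0,1]^d$ that is $1$-Lipschitz in the maximum norm, such as a peak load, varies by at most $1$. The two-point bound for such costs is $\mathcal{O}(d^2/\epsilon^2)$.

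For particular norms the loss can be removed by adapting the perturbations and the proximal step. We ask whether it can always be removed, or whether some geometry forces quadratically many measurements. We show that, for Lipschitz convex objectives, the complexity at fixed relative accuracy is nearly linear in $d$ in every geometry.

\subsection{Related Works}

\paragraph*{Upper bounds} Two-point estimators give the Euclidean rate $\mathcal{O}(d/\epsilon^2)$; see \cite{duchi,nesterov,shamir}. Variants for $\ell_p$ geometries appear in \cite{akhavan,janz}, and \cite{janz} points out that these estimators do not benefit from Lipschitz continuity in $\ell_q$ with $q>2$. Compressed sensing reduces the cost when gradients are assumed to be sparse or compressible~\cite{wang,cai}. For an arbitrary norm, the available method is conversion to a Euclidean norm \cite[Section 6.1]{dorn}, which gives $\mathcal{O}(d^2/\epsilon^2)$ in John's position. Localization methods use $\widetilde{\mathcal{O}}(d^2)$ values in any geometry~\cite{protasov,lsv}.

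\paragraph*{Lower bounds} Kerger~\cite{kerger} proved a nearly quadratic lower bound for deterministic algorithms at accuracy of order $d^{-1/2}$. Zhang, Zhang, Qi and Lin~\cite{zhang} proved that randomized algorithms need $\widetilde\Omega(d\min\{d,\epsilon^{-2}\})$ exact values on the Euclidean ball. Dorn et al.~\cite{dorn} transferred this bound to other norms, and recorded a gap between the upper and lower bounds for arbitrary norms. On the box with the maximum norm, $\Omega(d)$ queries are needed at small constant accuracy even if each query returns a subgradient~\cite{ny,bgp}.

\paragraph*{Techniques} We choose measurements by their information per unit cost, in the spirit of information-directed sampling~\cite{russo}, and pass from Bayesian to worst-case guarantees by minimax duality, as in convex bandits~\cite{bubeck}. Mutual information at several scales was used for chaining in~\cite{asadi}. Taking finite differences at a random point of a nonsmooth convex function comes from~\cite{lsv}. Our concentration inequality uses Eldan's stochastic localization~\cite{eldan,elalaoui}, together with an extrapolation in a Gaussian correlation parameter that is inspired by Pisier's bound on the $K$-convexity constant~\cite{pisier}.

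\begin{table}[ht]
\centering
\begin{tabular}{l|c|c}
\toprule
& Norm & Function values\\
\midrule
Two-point methods \cite{duchi,shamir} & Euclidean & $\mathcal{O}(d/\epsilon^2)$\\
Two-point methods in John's position & Arbitrary & $\mathcal{O}(d^2/\epsilon^2)$\\
Localization methods \cite{protasov,lsv} & Arbitrary & $\widetilde{\mathcal{O}}(d^2)$\\
Theorem~\ref{thm:main} & Arbitrary & $d^{1+o(1)}/\epsilon^2$\\
\midrule
Lower bound \cite{zhang} & Euclidean & $\widetilde\Omega(d/\epsilon^2)$\\
\bottomrule
\end{tabular}
\caption{Query complexity for convex $1$-Lipschitz functions on convex sets of diameter $1$, with $\epsilon$ between $d^{-1/2}$ and a small constant.}
\label{table:comparison}
\end{table}

\subsection{Our Contributions}

Table~\ref{table:comparison} compares our main bound with earlier ones.
\begin{enumerate}
\item We prove that a convex function that is Lipschitz in any norm can be minimized over any known compact convex set with $d^{1+o(1)}\epsilon^{-2}\operatorname{polylog}(2/\epsilon)$ feasible queries (Theorem~\ref{thm:main}). Here $\epsilon$ is the error divided by the product of the Lipschitz constant and the diameter. A known continuous convex cost can be added without changing the bound.
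\item We deduce that, in the worst case over feasible sets, all norms have the same complexity up to a factor $d^{o(1)}$ in the accuracy range of Table~\ref{table:comparison} (Corollary~\ref{cor:optimal}). On centrally symmetric bodies, the upper bound holds for all continuous convex functions with values in $[0,1]$, without a Lipschitz assumption (Corollary~\ref{cor:bounded}).
\item We prove a concentration inequality for bounded inner products of independent subgaussian vectors (Theorem~\ref{thm:inner}). It implies that a suboptimal posterior mean always admits a measurement that is informative relative to its cost.
\end{enumerate}
These are results on query complexity. The algorithm is centralized, part of it is specified by a minimax argument, and we make no claim about its running time.

\paragraph*{Notations} We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms, and $\mathcal{P}_S$ for Euclidean projection onto $S$. The letter $\gamma$ denotes a standard Gaussian vector in $\R^d$. Mutual information is $I(\cdot\,;\cdot)$ and relative entropy is $\KL$. For random vectors, $\Cov(G,Z)=\E\ip{G-\E G}{Z-\E Z}$ is a scalar. The letters $c,C$ denote positive absolute constants that may change from line to line. We assume $d\ge3$.

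\section{Problem Formulation and Preliminaries}

\subsection{Formulation of the Problem}

Let $\X\subset\R^d$ be a known nonempty compact convex set. We consider
\[
F^*=\min_{x\in\X}F(x),\qquad F=\phi+f,
\]
where $f$ is a known continuous convex function and $\phi$ is an unknown convex function. In demand response, $\phi$ is the cost measured on the grid and $f$ is the sum of the users' costs. A query at $x\in\X$ returns $\phi(x)$.

Let $\|\cdot\|$ be the norm with unit ball $\X-\X$, defined on the span of that set. We assume that, for a known $\Lambda>0$,
\begin{equation}\label{eq:lip}
|\phi(x)-\phi(y)|\le\Lambda\|x-y\|\qquad(x,y\in\X).
\end{equation}
If $\phi$ is $M$-Lipschitz in \emph{any} norm in which $\X$ has diameter $D$, then \eqref{eq:lip} holds with $\Lambda=MD$. Thus \eqref{eq:lip} covers all norms at once.

\subsection{Preliminaries on Geometry and Subgaussian Vectors}

We may assume that $\X$ has nonempty interior. Otherwise we pass to its affine hull and take the product with a cube, on whose coordinates $F$ does not depend. We scale so that $\Lambda=1$ and place the centroid of $\X$ at the origin. Then $-\X\subseteq d\X$, so
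\begin{equation}\label{eq:centroid}
\X-\X\subseteq(d+1)\X.
\end{equation}
Let $\|\cdot\|_*$ be the dual norm and $\G$ its unit ball. We use the coordinates given by the following theorem of Figiel, Tomczak-Jaegermann and Pisier.

\begin{lemma}[{\cite{ftj}, \cite[Chapters 2--3]{pisier}}]\label{lem:position}
After an invertible linear change of coordinates, $\E\|\gamma\|=1$ and $w:=\E\|\gamma\|_*\le Cd\log d$.
\end{lemma}

Since $\E|\ip{v}{\gamma}|=\sqrt{2/\pi}\,|v|$, it follows that
\begin{equation}\label{eq:radii}
|g|\le2\quad(g\in\G),\qquad \|v\|\le2|v|\quad(v\in\R^d),\qquad |z|\le2w\quad(z\in\X).
\end{equation}

\begin{definition}
A random vector $U\in\R^d$ is subgaussian if $\E\cosh\ip{\theta}{U}\le e^{|\theta|^2/2}$ for all $\theta\in\R^d$.
\end{definition}

Standard Gaussian vectors and vectors with $|U|\le1$ are subgaussian. The property is preserved by a change of sign, by averaging two such vectors, by conditional expectation, and by replacing the vector with $0$ on any event. It implies $\E e^{\ip{\theta}{U}}\le2e^{|\theta|^2/2}$.

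We will use the Donsker--Varadhan inequality
\begin{equation}\label{eq:dv}
\E_Qh\le\KL(Q\,\|\,P)+\log\E_Pe^h.
\end{equation}
We also use without comment that a probability bounded by $Ce^{-s}$, with $s\ge0$, is bounded by $2e^{-s/C'}$, where $C'$ depends only on $C$.

\section{Algorithms}

The method has two layers. The inner layer turns function values into subgradients observed in Gaussian noise, at a cost inversely proportional to the noise level. The outer layer decides where to observe and how accurately.

\subsection{Gaussian Probes from Function Values}

Fix $\epsilon\in(0,1]$. Choose a finite set $\mathcal{S}\subset\X$ such that every $x\in\X$ has a \emph{representative} $x'\in\mathcal{S}$ with $\|x-x'\|\le\epsilon$ and $|f(x)-f(x')|\le\epsilon$. The size of $\mathcal{S}$ will play no role. Put $\sigma_i=2^{-i}$.

\begin{definition}
Let $g:\mathcal{S}\to\G$. A probe at $x\in\mathcal{S}$ of level $i\ge0$ has cost $2^i$ and returns
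\[
Y_{\le i}=(Y_0,\dots,Y_i),\qquad Y_j=g(x)+\sigma_j\gamma_j,
\]
where the $\gamma_j$ are fresh independent standard Gaussian vectors.
\end{definition}

To obtain such a map from $\phi$, let $a=\epsilon/(32d^2)$. For each $x\in\mathcal{S}$, independently draw $\xi(x)$ uniformly from $[-a,a]^d$, and set
\begin{equation}\label{eq:gdef}
y(x)=(1-\epsilon/4)x+\xi(x),\qquad g(x)=\nabla\phi(y(x)).
\end{equation}
For a parameter $\beta\in(0,1/2)$, put $t=\sqrt{8\log(1/\beta)}$ and $b=a\beta^2/(4d^{3/2})$. We measure $\ip{g(x)}{u}$ by the finite difference
\[
\mathsf{D}_x(u)=\frac{|u|_1}{b}\Bigl(\phi\bigl(y(x)+bu/|u|_1\bigr)-\phi\bigl(y(x)\bigr)\Bigr).
\]

\begin{algorithm}[ht]
\caption{Simulation of a probe at $x$ of level $i$}\label{alg:probe}
\DontPrintSemicolon
$\hat g\leftarrow0$.\;
\For{$j\leftarrow0$ \KwTo $i$}{
Set $R=\sqrt{12t\sigma_j}$ and $k=\lceil R^2t^2/\sigma_j^2\rceil$.\;
Draw independent $u\sim\mathcal{N}(0,I_d)$ until $k$ are accepted, accepting each with probability
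\[
\min\Bigl\{1,\ \exp\Bigl(\frac{\mathsf{D}_x(u)-\ip{\hat g}{u}}{Rt}-1\Bigr)\Bigr\}.
\]
Abort after $\lceil t^2\rceil$ consecutive rejections.\;
With $\bar u$ the mean of the accepted vectors, set $Y_j=\hat g+Rt\,\bar u+\sqrt{\sigma_j^2-R^2t^2/k}\;\gamma$ for a fresh $\gamma$.\;
$\hat g\leftarrow\mathcal{P}_{\G}[Y_j]$.\;
}
\Return $(Y_0,\dots,Y_i)$.
\end{algorithm}

Plain averaging would reach noise level $\sigma$ with about $\sigma^{-2}$ measurements. In Algorithm~\ref{alg:probe}, projection onto $\G$ reduces the squared error of $\hat g$ to about $\sigma$. Only this residual has to be measured, so about $\sigma^{-1}$ measurements suffice. The next lemma is proved in Appendix~\ref{app:probe}.

\begin{lemma}\label{lem:probe}
Almost surely, the map \eqref{eq:gdef} is well defined, takes values in $\G$, and satisfies
\begin{equation}\label{eq:subgrad}
\phi(x)-\phi(z)\le\ip{g(x)}{x-z}+\epsilon\qquad(x\in\mathcal{S},\ z\in\X).
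\end{equation}
Let $T\ge1$ and $\beta=(dT)^{-C}$ with $C$ sufficiently large. Consider any adaptive strategy whose probes have total cost at most $T$. If the probes are simulated by Algorithm~\ref{alg:probe}, the strategy makes $\mathcal{O}(T\log^{5/2}(dT))$ queries, all in $\X$. Its run can be coupled to agree with the run using exact probes of $g$ with probability at least $11/12$. This remains true if every value of $\phi$ has an arbitrary error of at most $\beta b/(4\sqrt d)$.
\end{lemma}

\subsection{Information-Directed Search}

An \emph{instance} is a pair $(g,z)$ in the compact space $\Omega=\G^{\mathcal{S}}\times\X$. The point $z$ stands for a minimizer. A strategy probes $g$ and outputs some $\hat x\in\mathcal{S}$, with loss
\[
\operatorname{loss}(\hat x)=\ip{g(\hat x)}{\hat x-z}+f(\hat x)-f(z).
\]
We first give a strategy for a random instance $(g,Z)$ with a known prior. To measure progress, set
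\[
L=\bigl\lceil\log_2(16w\sqrt d/\epsilon)\bigr\rceil,\qquad \rho_j=2^{-j}w,\qquad W_j=Z+\rho_j\gamma_j'\quad(0\le j\le L),
\]
where the $\gamma_j'$ are standard Gaussian vectors, independent of each other and of everything else. The blurred copies $W_j$ are never observed. Information about $W_{\le j}=(W_0,\dots,W_j)$ receives weight $\rho_j$, so coarse information about the minimizer counts for more than fine information.

\begin{algorithm}[ht]
\caption{Information-directed search}\label{alg:search}
\DontPrintSemicolon
\KwIn{A prior $\pi$ on $\Omega$. All quantities below refer to the current posterior.}
\While{true}{
Let $x\in\mathcal{S}$ be a representative of $\E Z$.\;
\lIf{$\Cov(g(x),Z)\ge-\epsilon$}{\Return $x$}
Choose $i,j\in\{0,\dots,L\}$ to maximize $\sigma_i\rho_j\,I(Y_{\le i};W_{\le j})$, where $Y_{\le i}$ is the outcome of a probe at $x$ of level $i$.\;
Make this probe and update the posterior.\;
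}
\end{algorithm}

Ties are broken in a fixed order. Gaussian likelihoods are positive, so Bayes' formula defines the strategy measurably on every sequence of observations. The final algorithm runs Algorithm~\ref{alg:search} for a bounded time, with simulated probes and with a prior drawn at random from a finite list. The list and its weights come from the minimax argument in Section~\ref{sec:minimax}.

\begin{theorem}\label{thm:main}
Let $\X\subset\R^d$ be compact and convex, $f$ continuous and convex on $\X$, $\Lambda>0$, and $\epsilon\in(0,1]$. There is a randomized algorithm, depending only on these data, that makes at most
\begin{equation}\label{eq:bound}
\frac{d}{\epsilon^2}\,\exp\bigl(C\sqrt{\log d\,\log\log d}\bigr)\,\log^C(2/\epsilon)
\end{equation}
queries, all in $\X$. For every convex $\phi$ satisfying \eqref{eq:lip}, it returns $\hat x\in\X$ with $F(\hat x)-F^*\le\epsilon\Lambda$ with probability at least $2/3$. The guarantee still holds if each value has an arbitrary error of at most $\Lambda(\epsilon/d)^C$.
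\end{theorem}

The proof is given in Section~\ref{sec:analysis}. The following corollaries concern exact values and $f=0$, and are proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:optimal}
Fix any norm on $\R^d$. Let $Q(\epsilon)$ be the least number of queries that suffices, on every compact convex set of diameter at most $1$, to minimize every convex $1$-Lipschitz function to error $\epsilon$ with probability $2/3$. For $d^{-1/2}\le\epsilon\le c$,
\[
\frac{c\,d}{\epsilon^2\log d}\le Q(\epsilon)\le\frac{d}{\epsilon^2}\exp\bigl(C\sqrt{\log d\,\log\log d}\bigr).
\]
\end{corollary}

\begin{corollary}\label{cor:bounded}
Let $\X$ be a centrally symmetric convex body. Every continuous convex $\phi:\X\to[0,1]$ can be minimized to error $\epsilon\in(0,1]$, with probability at least $2/3$, using a number of feasible queries bounded as in \eqref{eq:bound}.
\end{corollary}

We make two comparisons.
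\begin{enumerate}
\item \textbf{Comparison with first-order methods.} At small constant accuracy, the worst-case number of subgradients over all norms is $\Theta(d)$ \cite{ny,bgp}. By Theorem~\ref{thm:main}, the worst-case number of scalar values is larger by a factor of at most $d^{o(1)}$.
\item \textbf{Comparison with other zeroth-order bounds.} For $\epsilon<d^{-1/2}$, the bound $\widetilde{\mathcal{O}}(d^2)$ of \cite{protasov,lsv} is preferable to \eqref{eq:bound}. Smoothness allows a better dependence on $\epsilon$, as in \cite{jin}; Theorem~\ref{thm:main} neither assumes nor exploits it.
\end{enumerate}

\begin{remark}
The lower bound in Corollary~\ref{cor:optimal} uses a feasible set chosen for the given norm. Particular feasible sets may be easier.
\end{remark}

\section{Analysis of the Search}\label{sec:analysis}

\subsection{Bounded Inner Products of Subgaussian Vectors}

If $U,V$ are independent and subgaussian and $|U|^2\le q$, then $\ip UV$ has Gaussian tails with variance proxy $q$. The next theorem replaces the bound on $|U|^2$ by a bound on the inner product itself, which can be much smaller. This is what makes our analysis independent of the norm.

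\begin{theorem}\label{thm:inner}
There is $\kappa\le\exp(C\sqrt{\log d\,\log\log d})$ with the following property. If $U,V\in\R^d$ are independent and subgaussian, and $|\ip UV|\le K$ almost surely for some $K>0$, then
\begin{equation}\label{eq:tail}
\Prob\bigl(|\ip UV|>t\bigr)\le2\exp\Bigl(-\frac{t^2}{\kappa K}\Bigr)\qquad\text{for all }t>0.
\end{equation}
\end{theorem}

We begin with some reductions. Only $t\le K$ matters, and the case $K\le1$ is trivial for $\kappa\ge2$. A subgaussian vector satisfies
\[
\E e^{|U|^2/4}=\E\cosh\ip{\gamma/\sqrt2}{U}\le\E e^{|\gamma|^2/4}=2^{d/2}.
\]
If $K\ge d$, this gives $\E\cosh(\lambda\ip UV)\le\E e^{\lambda^2|U|^2/2}\le e^{\lambda^2K}$ for $\lambda^2\le1/2$. The choice $\lambda=t/(2K)$ then proves \eqref{eq:tail} with $\kappa=4$. So assume $1\le K\le d$. Since $\Prob(|U|^2>8d)\le e^{-d}\le e^{-t^2/K}$, we may replace $U$ by $0$ on this event, and likewise for $V$.

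Let $A,A'$ be the closed symmetric convex hulls of the two supports. By independence,
\begin{equation}\label{eq:sets}
|\ip uv|\le K,\qquad |u|^2\le8d,\qquad|v|^2\le8d\qquad(u\in A,\ v\in A').
\end{equation}
These sets remain fixed throughout the proof. Put $\ell=\log d$.

For $r\in[-1,1]$, let $\Prob_r$ be a law under which $B$ is a standard Brownian motion in $\R^d$ and $B'=rB+\sqrt{1-r^2}\,B''$, with $B''$ an independent copy of $B$. Let $\omega,\omega'$ be further independent random seeds. The next lemma, proved in Appendix~\ref{app:extrapolation}, shows that a tail bound for independent vectors survives a weak correlation.

\begin{lemma}\label{lem:extrapolation}
Assume \eqref{eq:sets} with $K\ge1$. Let $U\in A$ be a function of $(B,\omega)$ and $V\in A'$ a function of $(B',\omega')$. Suppose that \eqref{eq:tail} holds under $\Prob_0$ with a constant $\bar\kappa\ge1$. Then, for $r\in[-1,1]$,
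\[
\Prob_r\bigl(|\ip UV|>t\bigr)\le2\exp\Bigl(-\frac{t^2}{C\ell\bar\kappa K}\Bigr)\qquad\text{whenever }t\ge C\ell^2|r|K.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:inner}]
Fix $H\ge1$. Say that a pair of independent subgaussian vectors $(U,V)\in A\times A'$ has \emph{order} $n$ if
\[
|U|^2\le KH^{p},\qquad|V|^2\le KH^{q}
\]
for some integers $p,q\ge0$ with $p+q\le n$. We prove by induction that all pairs of order $n$ satisfy \eqref{eq:tail} with a constant $\kappa_n$, where
\begin{equation}\label{eq:recursion}
\kappa_0=2,\qquad\kappa_n=C(\ell^2H+\ell\kappa_{n-1}).
\end{equation}
If $p=0$ or $q=0$, conditioning on the shorter vector gives \eqref{eq:tail} with constant $2$. So let $p,q\ge1$, let $\mu,\nu$ be the laws of $U,V$, and put $\tau=1/(16H)$.

\medskip\noindent\textbf{1. Run two correlated localizations.}
For $s\ge0$ and $y\in\R^d$, let $\mu_{s,y}$ be the probability measure proportional to $e^{\ip yu-s|u|^2/2}\mu(du)$. Its mean is bounded and Lipschitz in $y$. Hence the equation
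\[
d\eta_s=\bar U_s\,ds+dB_s,\qquad\eta_0=0,\qquad\mu_s=\mu_{s,\eta_s},\qquad\bar U_s=\int u\,\mu_s(du)
\]
has a strong solution. We use two standard properties of this process \cite{eldan,elalaoui}. First, $\eta_s$ has the law of $sU+\sqrt s\,\gamma$ with $\gamma$ independent of $U$, and $\mu_{s,y}$ is the posterior of $U$ given that this observation equals $y$. Second, $\mu_s$ is a martingale, with
\begin{equation}\label{eq:density}
\frac{d\mu_\tau}{d\mu}(u)=\exp\Bigl(\int_0^\tau\ip{u-\bar U_s}{dB_s}-\frac12\int_0^\tau|u-\bar U_s|^2\,ds\Bigr).
\end{equation}
Draw $\hat U$ from $\mu_\tau$ using the seed $\omega$. Then $\hat U$ has law $\mu$, and $\bar U_s$ is a conditional expectation of $\hat U$ for $s\le\tau$. So $\bar U_s$ is subgaussian and lies in $A$. Define $\nu_s,\bar V_s,\hat V$ in the same way from $(B',\omega')$.

For fixed $u,v$, by \eqref{eq:density}, the quantity
\[
\frac{d\mu_\tau}{d\mu}(u)\,\frac{d\nu_\tau}{d\nu}(v)\,\exp\Bigl(-r\int_0^\tau\ip{u-\bar U_s}{v-\bar V_s}\,ds\Bigr)
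\]
is, under $\Prob_r$, the stochastic exponential of $\int\ip{u-\bar U_s}{dB_s}+\int\ip{v-\bar V_s}{dB'_s}$ at time $\tau$. The integrands are bounded, so it has mean $1$. Multiply by $e^{\lambda\ip uv}$ with $\lambda=r\tau$, and integrate against $\mu\otimes\nu$. This gives the identity
\begin{equation}\label{eq:identity}
\E e^{\lambda\ip UV}=\E_r\exp\Bigl(\frac\lambda\tau\int_0^\tau\Xi_s\,ds\Bigr),\qquad
\Xi_s=\ip{\bar U_s}{\hat V}+\ip{\hat U}{\bar V_s}-\ip{\bar U_s}{\bar V_s}.
\end{equation}
Each term of $\Xi_s$ contains a posterior mean, and $|\Xi_s|\le3K$.

\medskip\noindent\textbf{2. Show that the posterior means are short.}
Apply \eqref{eq:dv} to $h(u)=\ip{\bar U_s}{u}$ to obtain $|\bar U_s|^2/2\le\KL(\mu_s\|\mu)+\log2$. Represent $\eta_s$ as $sU+\sqrt s\,\gamma$, and let $U'$ be an independent copy of $U$. Two applications of Jensen's inequality give
\[
\E e^{\KL(\mu_s\|\mu)}\le\E\,\frac{d\mu_s}{d\mu}(U)
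\le\E\,\frac{e^{\ip{\eta_s}{U}-s|U|^2/2}}{e^{\ip{\eta_s}{U'}-s|U'|^2/2}}
=\E e^{s|U-U'|^2}\le e^{KH^{p-1}/4}
\]
for $s\le\tau$. By Markov's inequality,
\begin{equation}\label{eq:short}
\Prob_r\bigl(|\bar U_s|^2>KH^{p-1}\bigr)\le2e^{-KH^{p-1}/4}\le2e^{-K/4}.
\end{equation}
The same holds for $\bar V_s$ with $q$ in place of $p$. Let $\tilde U_s,\tilde V_s$ be obtained from $\bar U_s,\bar V_s$ by substituting $0$ on the respective exceptional events.

\medskip\noindent\textbf{3. Close the induction.}
Under $\Prob_0$, each of the pairs $(\tilde U_s,\hat V)$, $(\hat U,\tilde V_s)$ and $(\tilde U_s,\tilde V_s)$ has order $n-1$. Apply the induction hypothesis and Lemma~\ref{lem:extrapolation} to each, and use \eqref{eq:short}. For $t\ge C\ell^2|r|K$,
\[
\Prob_r(|\Xi_s|>t)\le6\exp\Bigl(-\frac{t^2}{C\ell\kappa_{n-1}K}\Bigr)+4e^{-K/4}\,\mathbf{1}_{\{t\le3K\}}
\le10\exp\Bigl(-\frac{t^2}{C\ell\kappa_{n-1}K}\Bigr).
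\]
Use Jensen's inequality in \eqref{eq:identity} and integrate this tail. Since $|r|=16H|\lambda|$, for all $|\lambda|\le\tau$ we get
\[
\E e^{\lambda\ip UV}\le\sup_{s\le\tau}\E_re^{|\lambda||\Xi_s|}
\le e^{C\ell^2H\lambda^2K}+Ce^{C\ell\kappa_{n-1}\lambda^2K}\le Ce^{\kappa'\lambda^2K},
\]
where $\kappa'=C(\ell^2H+\ell\kappa_{n-1})\ge16H$. For $t\le K$, the values $\lambda=\pm t/(2\kappa'K)$ are admissible. They give $\Prob(|\ip UV|>t)\le Ce^{-t^2/(4\kappa'K)}$, which proves \eqref{eq:recursion}.

Finally, take $J=\lceil\sqrt{\ell/\log(2\ell)}\,\rceil$ and $H=(8d)^{1/J}$. By \eqref{eq:sets} and $K\ge1$, the original pair has order $2J$. Moreover,
\[
\kappa_{2J}\le(C\ell)^{2J+2}H\le\exp\bigl(C\sqrt{\log d\,\log\log d}\bigr).\qedhere
\]
\end{proof}

\subsection{From Covariance to Information}

The first lemma shows that Algorithm~\ref{alg:search} always has an informative probe until it stops. The second bounds the total information available.

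\begin{lemma}\label{lem:information}
Let $(G,Z)\in\G\times\X$ have any joint law with $|\Cov(G,Z)|\ge\epsilon$. Let $Y_i=G+\sigma_i\gamma_i$ and $W_j=Z+\rho_j\gamma'_j$, with independent noises. Then there are $i,j\in\{0,\dots,L\}$ such that
\[
\sigma_i\rho_j\,I(Y_{\le i};W_{\le j})\ge\frac{c\,\epsilon^2}{\kappa L^4}.
\]
\end{lemma}

\begin{proof}
Put $G_i=\E[G\mid Y_{\le i}]$ and $Z_j=\E[Z\mid W_{\le j}]$, with $G_{-1}=\E G$ and $Z_{-1}=\E Z$. Conditional expectation minimizes squared error, so $\E|G-G_L|\le\sigma_L\sqrt d$ and $\E|Z-Z_L|\le\rho_L\sqrt d$. By \eqref{eq:radii},
\[
\bigl|\Cov(G,Z)-\E\ip{G_L-G_{-1}}{Z_L-Z_{-1}}\bigr|\le8w\sqrt d\,2^{-L}\le\epsilon/2.
\]
Expanding both differences as telescoping sums, we find $i,j$ with
\begin{equation}\label{eq:pair}
\bigl|\E\ip{G_i-G_{i-1}}{Z_j-Z_{j-1}}\bigr|\ge\frac{\epsilon}{2(L+1)^2}.
\end{equation}

We claim that $U=(G_i-G_{i-1})/(4\sigma_i)$ is subgaussian. For $i=0$ we have $|U|\le1$. For $i\ge1$, the relation $G=Y_{i-1}-2\sigma_i\gamma_{i-1}$ gives
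\[
\frac{G-G_{i-1}}{4\sigma_i}=\frac12\bigl(\E[\gamma_{i-1}\mid Y_{\le i-1}]-\gamma_{i-1}\bigr).
\]
The right side is subgaussian, and $U$ is its conditional expectation given $Y_{\le i}$. In the same way, $V=(Z_j-Z_{j-1})/(4\rho_j)$ is subgaussian.

Let $P$ be the product of the laws of $Y_{\le i}$ and $W_{\le j}$. Under $P$, the vectors $U,V$ are independent and centered. Since $\|G_i-G_{i-1}\|_*\le2$ and $\|Z_j-Z_{j-1}\|\le1$, they satisfy $|\ip UV|\le K:=1/(8\sigma_i\rho_j)$. The variable $\ip UV$ is centered under $P$, so Theorem~\ref{thm:inner} gives
\[
\log\E_Pe^{\lambda\ip UV}\le C\kappa K\lambda^2\qquad(\lambda\in\R).
\]
Apply \eqref{eq:dv} with $Q$ the joint law, and optimize over $\lambda$. We obtain $|\E\ip UV|^2\le C\kappa K\,I(Y_{\le i};W_{\le j})$. So the square of the left side of \eqref{eq:pair} is at most $C\kappa\,\sigma_i\rho_j\,I(Y_{\le i};W_{\le j})$.
\end{proof}

\begin{lemma}\label{lem:budget}
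For every random $Z\in\X$ and every $j$, we have $\rho_j\,I(Z;W_{\le j})\le2w$.
\end{lemma}

\begin{proof}
For $\rho>0$, the estimate $\hat Z=\mathcal{P}_{\X}[Z+\rho\gamma]$ satisfies $|\hat Z-Z|^2\le\rho\ip{\gamma}{\hat Z-Z}\le\rho\|\gamma\|_*$. Hence the minimum mean squared error at noise level $\rho$ obeys $\operatorname{mmse}(\rho)\le\rho w$. The I-MMSE formula \cite{gsv} gives
\[
I(Z;Z+\rho\gamma)=\frac12\int_0^{\rho^{-2}}\operatorname{mmse}(s^{-1/2})\,ds\le\frac w\rho.
\]
The $W_k$ are conditionally independent given $Z$, so $I(Z;W_{\le j})\le\sum_{k\le j}w/\rho_k\le2w/\rho_j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:minimax}

\noindent\textbf{1. Bound the Bayesian cost and loss.}
Fix a prior $\pi$. Let $\mathcal{H}_k$ be the history of Algorithm~\ref{alg:search} after $k$ probes, held constant once the algorithm has stopped. Define
\[
\Psi_k=\sum_{j=0}^L\rho_j\,I(\mathcal{H}_k;W_{\le j}).
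\]
The history and the $W_j$ are conditionally independent given $Z$. Data processing and Lemma~\ref{lem:budget} therefore give $\Psi_k\le2w(L+1)$.

Given the history, the $\gamma'_j$ are still standard Gaussian and independent of the instance. So Lemma~\ref{lem:information} applies to the posterior whenever the algorithm continues. By the chain rule,
\[
\Psi_{k+1}-\Psi_k\ge\frac{c\,\epsilon^2}{\kappa L^4}\,\E[\text{cost of probe }k+1],
\]
where the cost is $0$ after stopping. Summing over $k$, the expected total cost is at most
\[
T_0:=C\kappa L^5w/\epsilon^2.
\]
In particular, the algorithm stops almost surely. When it returns $x$, the posterior expected loss is
\[
\ip{\E g(x)}{x-\E Z}-\Cov(g(x),Z)+f(x)-\E f(Z)\le3\epsilon,
\]
by the choice of $x$, the stopping rule, and Jensen's inequality for $f$.

For a strategy $S$ and an instance $(g,z)$, define
\[
\Phi_S(g,z)=\frac{\E[\operatorname{loss}(\hat x)]}{\epsilon}+\frac{\E[\text{total cost}]}{T_0}.
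\]
The loss is bounded. Hence, by stopping Algorithm~\ref{alg:search} after a sufficiently large fixed number of probes, we obtain a strategy $S_\pi$ with $\int\Phi_{S_\pi}\,d\pi\le5$.

\medskip\noindent\textbf{2. Remove the prior.}
Each $S_\pi$ makes boundedly many observations, with Gaussian noise of level at least $\sigma_L$. The law of its history is therefore continuous in $g$ in total variation, and $\Phi_{S_\pi}$ is continuous on $\Omega$. Let $\mathcal{C}$ be the convex hull of these functions, over all priors, in the space of continuous functions on $\Omega$.

Suppose that $\mathcal{C}$ is disjoint from the open convex set $\{h:\max_\Omega h<6\}$. By the Hahn--Banach and Riesz theorems, a nonzero signed measure separates the two sets. It is bounded above on the latter set, so it is nonnegative, and we normalize it to a probability measure $\pi$. Then $\int h\,d\pi\ge6$ for all $h\in\mathcal{C}$, which fails for $h=\Phi_{S_\pi}$.

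Thus some finite mixture $S$ of the strategies $S_\pi$ satisfies $\Phi_S<6$ on all of $\Omega$. It depends only on $\X$, $f$ and $\epsilon$.

\medskip\noindent\textbf{3. Return to function values.}
Run $S$ with exact probes of the map \eqref{eq:gdef}, and take $z$ to be a minimizer of $F$. By \eqref{eq:subgrad}, $F(\hat x)-F^*\le\operatorname{loss}(\hat x)+\epsilon$. Therefore
\[
\E\Bigl[\frac{F(\hat x)-F^*}{\epsilon}+\frac{\text{total cost}}{T_0}\Bigr]\le7.
\]
Both terms are nonnegative. With probability at least $3/4$, the error is thus at most $28\epsilon$ and the cost is at most $T:=28T_0$. Stop the strategy before its cost exceeds $T$, and simulate the probes by Algorithm~\ref{alg:probe}. An interrupted run returns an arbitrary feasible point. By Lemma~\ref{lem:probe}, the success probability is at least $3/4-1/12=2/3$.

The number of queries is $\mathcal{O}(T\log^{5/2}(dT))$. Since $w\le Cd\log d$ and $L\le C\log(d/\epsilon)$, this has the form \eqref{eq:bound}. Since $T\le(d/\epsilon)^C$, the error tolerated by Lemma~\ref{lem:probe} is at least $(\epsilon/d)^C$. Replacing $\epsilon$ by $\epsilon/28$ completes the proof.\qed

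\section{Conclusion}

For Lipschitz convex objectives, no norm and no feasible set makes zeroth-order optimization harder than the Euclidean bound $d/\epsilon^2$, apart from a factor $d^{o(1)}$ and logarithms of the accuracy.

Several questions remain. The factor $d^{o(1)}$ would become polylogarithmic if Theorem~\ref{thm:inner} held with a polylogarithmic $\kappa$. We do not know whether Corollary~\ref{cor:bounded} extends to bodies without central symmetry. For demand response, the main open problem is to attain the bound efficiently and without collecting the users' costs, which the algorithms of \cite{jin} keep local.

\appendix

\section{Proof of Lemma~\ref{lem:probe}}\label{app:probe}

\noindent\textbf{1. Check feasibility and the subgradient inequality.}
Write $y=y(x)$, $\xi=\xi(x)$ and $g=g(x)$. If $|v|_1\le b$, then \eqref{eq:radii} gives
\[
\|\xi+v\|\le4a\sqrt d<\frac{\epsilon}{4(d+1)}.
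\]
By \eqref{eq:centroid}, $y+v$ lies in the interior of $\X$. So all queries are feasible. The gradient $g$ exists almost surely, and it lies in $\G$ by \eqref{eq:lip}. Since $\|x-y\|\le\epsilon/2$,
\[
\phi(x)-\phi(z)\le\|x-y\|+\ip{g}{y-z}\le\ip g{x-z}+\epsilon.
\]

\noindent\textbf{2. Bound the finite-difference error.}
With $e_\alpha$ the coordinate vectors, let
\[
\Delta=\sum_{\alpha=1}^d\bigl(\phi(y+be_\alpha)+\phi(y-be_\alpha)-2\phi(y)\bigr).
\]
The function $v\mapsto\phi(y+v)-\phi(y)-\ip gv$ is convex and nonnegative. Its values at the vertices of $\{|v|_1\le b\}$ sum to $\Delta$, so it is at most $\Delta$ on this set. For a $2$-Lipschitz function $h$ of one variable,
\[
\int_{-a}^a\bigl(h(s+b)+h(s-b)-2h(s)\bigr)ds=\Bigl(\int_a^{a+b}-\int_{-a}^{-a+b}\Bigr)\bigl(h(s)-h(s-b)\bigr)ds\le4b^2.
\]
Hence $\E\Delta\le2db^2/a$. Call $x$ \emph{good} if $\Delta\le2db^2/(a\beta)$; this has probability at least $1-\beta$. At a good point, including the permitted errors in the values,
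\begin{equation}\label{eq:measure}
|\mathsf{D}_x(u)-\ip gu|\le\frac{\sqrt d\,|u|}{b}\Bigl(\frac{2db^2}{a\beta}+\frac{\beta b}{2\sqrt d}\Bigr)=\beta|u|\qquad\text{for all }u\ne0.
\end{equation}
The history before the first probe at $x$ does not depend on $\xi(x)$. So the run with exact probes visits only good points, except with probability $T\beta$.

\medskip\noindent\textbf{3. Analyze one stage with exact inner products.}
Suppose that stage $j$ starts with $|g-\hat g|\le R$; this holds for $j=0$ by \eqref{eq:radii}. Put $\theta=(g-\hat g)/(Rt)$, so that $|\theta|\le1/t$. An accepted vector has density proportional to
\[
\min\{1,e^{\ip\theta u-1}\}\,e^{-|u|^2/2}.
\]
Without the minimum, this would be $\mathcal{N}(\theta,I_d)$. The total variation distance between the two laws is at most the $\mathcal{N}(\theta,I_d)$-probability of $\{\ip\theta u>1\}$, which is at most $e^{-t^2/8}=\beta$. Each trial is accepted with probability at least $1/(2e)$, so $\lceil t^2\rceil$ consecutive rejections have probability at most $\beta$.

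If the $k$ accepted vectors are independent with law $\mathcal{N}(\theta,I_d)$, then $Y_j=g+\sigma_j\gamma_j$ with $\gamma_j$ standard Gaussian and independent of the past. The new estimate $\hat g=\mathcal{P}_{\G}[Y_j]$ satisfies
\[
|\hat g-g|^2\le\sigma_j\ip{\gamma_j}{\hat g-g}\le2\sigma_j\|\gamma_j\|.
\]
The norm $\|\cdot\|$ is $2$-Lipschitz with Gaussian mean $1$, so $\|\gamma_j\|\le3t$ except with probability $\beta$. In that case $|\hat g-g|^2\le12t\sigma_{j+1}$, as the next stage requires.

\medskip\noindent\textbf{4. Sum the errors.}
Stage $j$ uses at most $Ct^52^j$ trials, each with two queries. The whole run therefore has at most $Ct^5T$ trials. Use the same uniform random numbers for the acceptance tests with $\mathsf{D}_x(u)$ and with $\ip gu$. By \eqref{eq:measure} and $Rt\ge T^{-1/2}$, a given trial has different outcomes with probability at most $2\beta\sqrt{dT}$. All the exceptional events together have probability at most $C\beta t^5\sqrt d\,T^{3/2}$. This is at most $1/12$ for the stated choice of $\beta$.\qed

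\section{Proof of Lemma~\ref{lem:extrapolation}}\label{app:extrapolation}

Fix $t$ and put $p=t^2/(\bar\kappa K)$. We may assume that $t\le K$ and that $p$ exceeds a large absolute constant, since otherwise the claim is trivial. In particular, $t\ge4$.

\medskip\noindent\textbf{1. Treat very small correlations.}
Partition the ball of radius $\sqrt{8d}$ into at most $e^M$ Borel cells of diameter at most $1/(6\sqrt d)$, where $M=Cd\ell\ge8$. On a product of two cells, the inner product varies by at most $1$. Gaussian hypercontractivity \cite[Chapter 5]{janson} states that
\[
\E_r[h(B)h'(B')]\le\|h\|_{L^{1+|r|}}\|h'\|_{L^{1+|r|}}.
\]
For cells $S,S'$, apply it to $h=\Prob(U\in S\mid B)$ and $h'=\Prob(V\in S'\mid B')$, which take values in $[0,1]$. We get
\[
\Prob_r(U\in S,V\in S')\le\Prob_0(U\in S,V\in S')^{1/(1+|r|)}.
\]
Sum this over the products $S\times S'$ that meet $\{|\ip uv|>t/2\}$. They are contained in $\{|\ip uv|>t/4\}$, so their total $\Prob_0$-probability is at most $2e^{-p/16}$. For $|r|\le1/M$, H\"older's inequality gives
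\begin{equation}\label{eq:smallr}
\Prob_r(|\ip UV|>t/2)\le e^{2M|r|}\bigl(2e^{-p/16}\bigr)^{1/(1+|r|)}\le2e^2e^{-p/32}.
\end{equation}

\noindent\textbf{2. Replace the indicator by a polynomial.}
By Jackson's theorem, there is a polynomial $h:[-K,K]\to[0,1]$ of degree at most $CK/t$ with $h(s)\le1/10$ for $|s|\le t/2$ and $h(s)\ge9/10$ for $t\le|s|\le K$. Let $\Pi(s)$ be the probability that more than half of $\lceil4p\rceil$ independent coins of bias $h(s)$ show heads. This is a polynomial of degree $D\le CpK/t$ that maps $[-K,K]$ into $[0,1]$. By Hoeffding's inequality, $\Pi(s)\le e^{-p}$ for $|s|\le t/2$, and $\Pi(s)\ge1/2$ for $t\le|s|\le K$.

Set $\psi(r)=\E_r\Pi(\ip UV)$. Then $0\le\psi\le1$ on $[-1,1]$, and
\begin{equation}\label{eq:markov}
\Prob_r(|\ip UV|>t)\le2\psi(r).
\end{equation}
Since $p$ is large, \eqref{eq:smallr} also gives
\begin{equation}\label{eq:slit}
\psi(r)\le e^{-p/64}\qquad(|r|\le1/M).
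\end{equation}

\noindent\textbf{3. Extend $\psi$ to the complex disc.}
Let $T_{k,n}$ and $T'_{k,n}$ be the components of $\E[U^{\otimes k}\mid B]$ and $\E[V^{\otimes k}\mid B']$ in the $n$th Wiener chaos, regarded as functions on one Wiener space. Mehler's formula \cite{janson} and the Cauchy--Schwarz inequality give
\[
\E_r\ip UV^k=\sum_{n\ge0}r^n\ip{T_{k,n}}{T'_{k,n}}_{L^2},\qquad\sum_{n\ge0}\bigl|\ip{T_{k,n}}{T'_{k,n}}_{L^2}\bigr|\le(8d)^k.
\]
Since $|\Pi|\le1$ on $[-1,1]$, Bernstein's growth bound gives $|\Pi|\le3^D$ on the unit disc. So the coefficients of $\Pi$ are at most $3^D$ in absolute value. It follows that $\psi$ extends analytically to the unit disc, continuously up to the boundary, with $|\psi|\le e^{CD\ell}$.

On the upper half disc, the harmonic function $\frac2\pi\arg\frac{1+\zeta}{1-\zeta}$ equals $0$ on the diameter and $1$ on the arc, and is at most $2|\zeta|$. Apply the maximum principle to $\log|\psi|$ on each half disc, using $|\psi|\le1$ on the diameter. We obtain
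\begin{equation}\label{eq:disc}
\log|\psi(\zeta)|\le C_1|\zeta|\,\ell pK/t\qquad(|\zeta|<1),
\end{equation}
where $C_1$ is an absolute constant.

\medskip\noindent\textbf{4. Propagate the smallness.}
Let $r_1=c_1t/(K\ell^2)$ for a small absolute constant $c_1$, and let $r_0=r_1/M$. Consider
\[
\Gamma(\zeta)=\log\Bigl|\zeta/r_0+\sqrt{\zeta^2/r_0^2-1}\Bigr|,
\]
with the branch for which $\Gamma\ge0$. This function is harmonic off $[-r_0,r_0]$ and vanishes on that interval. It is at least $\log M$ on the circle $|\zeta|=r_1$, and at most $\log(M/4)$ at real points with $|\zeta|\le r_1/8$.

The function
\[
\log|\psi|+\frac p{64}\Bigl(1-\frac{\Gamma}{\log M}\Bigr)
\]
is subharmonic on $\{|\zeta|<r_1\}\setminus[-r_0,r_0]$. It is at most $0$ on the interval by \eqref{eq:slit}, and at most $C_1c_1p/\ell$ on the circle by \eqref{eq:disc}. Hence, for real $|r|\le r_1/8$,
\[
\log\psi(r)\le\frac{C_1c_1p}{\ell}-\frac{p\log4}{64\log M}\le-\frac{p}{C\ell},
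\]
because $\log M\le C\ell$ and $c_1$ is small. The condition $|r|\le r_1/8$ has the form $t\ge C\ell^2|r|K$, so \eqref{eq:markov} completes the proof.\qed

\section{Proofs of the Corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:optimal}]
The upper bound is Theorem~\ref{thm:main}. For the lower bound we use the main theorem of \cite{zhang}. It provides absolute constants $\Lambda_0,k_0,\epsilon_0$ such that, for $k\ge k_0$ and $\epsilon'\le\epsilon_0$, minimizing convex $\Lambda_0$-Lipschitz functions on the Euclidean unit ball $\mathbb{B}_k$ to error $\epsilon'$ with probability $1/2$ requires $c\,k\min\{k,(\epsilon')^{-2}\}/\log k$ exact values. We transfer this bound by a linear map, as in \cite{dorn}.

Let $\mathcal{B}$ be the unit ball of the given norm. By Milman's quotient-of-subspace theorem \cite{milman}, there are a subspace $E$, an integer $k\ge cd$, and a linear map $P:E\to\R^k$ with
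\[
\mathbb{B}_k\subseteq P(\mathcal{B}\cap E)\subseteq C_0\mathbb{B}_k,
\]
where $C_0$ is absolute. The set $\X=\{x\in E:2x\in\mathcal{B},\ |2Px|\le1\}$ has diameter at most $1$, and $2P\X=\mathbb{B}_k$. If $h$ is convex and $\Lambda_0$-Lipschitz on $\mathbb{B}_k$, then $\phi(x)=h(2Px)/(2C_0\Lambda_0)$ is convex and $1$-Lipschitz on $\X$. One value of $h$ gives one value of $\phi$, and an $\epsilon$-minimizer of $\phi$ gives a $2C_0\Lambda_0\epsilon$-minimizer of $h$. The condition $d^{-1/2}\le\epsilon\le c$, with $c$ small, ensures that the quoted theorem applies and yields the stated bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bounded}]
We use a radial transformation in the manner of Renegar \cite{renegar}. Center $\X$ at the origin and consider the convex set
\[
\mathcal{K}=\{(y,h):y\in\X,\ 0\le h\le2-\phi(y)\}.
\]
For $x\in\X$, let $\chi(x)=\min\{s>0:(x,1)\in s\mathcal{K}\}$, which lies in $[1/2,1]$. The gauge of $\mathcal{K}$ is sublinear, and at $(v,0)$ it equals the norm of $v$ with unit ball $\X$. So $\chi$ is convex and $1$-Lipschitz in that norm, and it satisfies \eqref{eq:lip} with $\Lambda=2$. If $x^*$ minimizes $\phi$ and $s^*=1/(2-\phi(x^*))$, then $\min\chi\le\chi(s^*x^*)\le s^*$.

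Testing whether $(x,1)\in s\mathcal{K}$ takes at most one feasible query. Bisection therefore evaluates $\chi$ to the accuracy required by Theorem~\ref{thm:main} with $\mathcal{O}(\log(d/\epsilon))$ queries. Apply that theorem to $\chi$ with accuracy parameter $\epsilon/16$, and run one more bisection. With probability at least $2/3$, this produces $x$ and $s\le s^*+\epsilon/4$ with $(x,1)\in s\mathcal{K}$. Then $x/s\in\X$, and since $s^*\ge1/2$,
\[
2-\phi(x/s)\ge\frac1s\ge\frac1{s^*}-\frac{\epsilon}{4(s^*)^2}\ge2-\phi(x^*)-\epsilon.\qedhere
\]
\end{proof}

\end{document}
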